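\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{alg}[thm]{Algorithm}

\newcommand{\abs}[1]{\lvert#1\rvert_K}
\newcommand{\Q}{\mathbb{Q}}

\begin{document}

\title{On local and global minima in $p$-adic classification}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The $p$-adic split-LBG method lowers an energy function by splitting disks. We determine how many clusters such a method must be allowed to merge at once, if its local minima are to be global. For $n$ data from a fixed $p$-adic field, this number is of order $\log^2n$. For $\Q_p$ it is asymptotically equal to $\bigl(\frac{p^2(p-1)}{p^2-p+1}\log_pn\bigr)^2$. Optimal clusterings with $k$ and $k+1$ clusters can be equally far apart. We also estimate the loss caused by allowing fewer merges, and show that the best guarantee for a ranking of the vertices is the factor $4$. A global minimum can be computed from the dendrogram in $O(n\log^2n)$ operations.
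\end{abstract}

\maketitle

\section{Introduction}

A finite set of $p$-adic numbers determines its own dendrogram, so that classifying it amounts to choosing where to cut this tree. In \cite{Bradley}, Bradley adapted the split-LBG method \cite{LBG} to this situation. His task is to find at most $k$ clusters with smallest energy $E_p$, the sum of the distances from the data to their cluster centers. His algorithm repeatedly splits a disk into its maximal subdisks, guided by an upper bound for $E_p$. It never revokes a split, and only local minimality is claimed for the result.

If each datum may be assigned to any center, then nothing needs to be revoked: optimal $k$-median solutions in an ultrametric space can be chosen nested \cite{CLNSS,Draganov}. However, their classes are in general not $p$-adic clusters. Requiring disks turns the task into a pruning problem for a tree. Such problems are solved by dynamic programming in $O(nk)$ steps \cite{ABS,CT}, and for arbitrary weighted trees a truly subquadratic algorithm is equivalent to one for $(\min,+)$-convolution \cite{CMWW}. The prunings on the convex hull of the energy curve are nested \cite{BFOS,CLG}, but in an arbitrary weighted tree the optima for $k$ and $k+1$ can differ in a linear number of vertices. We know of no earlier bound which takes into account that the weights are $p$-adic energies.

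\medskip
This article determines how far the local approach of \cite{Bradley} can be carried. We allow a step to merge away up to $m$ clusters before it splits again, and find two thresholds. While $m$ is below a certain multiple of $\log n$, a local minimum can miss the optimum by a power of $n$. For larger $m$, the worst factor is $1+\Theta(\frac{\log n}{m})$. At a second threshold, of order $\log^2n$, all local minima become global. Our main result locates this threshold, including its leading constant whenever a uniformiser has norm at most $\frac12$. For $2$-adic data the threshold is
$$
\Bigl(\frac{16}{9}+o(1)\Bigr)(\log_2n)^2 .
$$

The heart of the proof is a sharp bound for the size of a group of splits which is profitable only as a whole. Extremal groups are paths with stars attached to their lower part. We combine this with known tools: the decomposition of a tree by densities \cite{Sidney,BFOS,CLG}, bounds for minimal zero-sum sequences \cite{Lambert,Sissokho}, and the use of proximity for shortening a dynamic program \cite{EW}. The result on rankings adapts the doubling and bidding arguments of \cite{LNRW,CKNY}. The same constant $4$ is known for hierarchical $k$-center clustering \cite{AR}.

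\medskip
Section \ref{sec-gen} fixes the notation, and Section \ref{sec-main} states the main theorem. Its upper bound is proved in Section \ref{sec-upper}, which also contains the exact algorithm. The extremal datasets are constructed in Section \ref{sec-lower}. Section \ref{sec-few} treats smaller numbers of merges and rankings.

\section{Generalities}\label{sec-gen}

\subsection{$p$-adic numbers}
Let $K$ be a finite extension of $\Q_p$ with ring of integers $\mathcal{O}_K$, uniformiser $\pi$, and a residue field of $q$ elements. Let $\mathcal{R}$ be a set of representatives for the residue field containing $0$ and $1$, and put $t=\abs{\pi}<1$. Implied constants may depend on $K$. For $n\ge2$ we define
$$
L=\frac{\log n}{\log(1/t)},\qquad
\sigma=\begin{cases}t(1-1/q),&t\le\frac12,\\ t,&t>\frac12,\end{cases}\qquad
H=\frac{(q-1)(L+2)}{1-\sigma}.
$$
The case $t\le\frac12$ includes $\Q_p$ and all its unramified extensions. Throughout, $X\subseteq K$ is a set with $2\le\#X\le n$.

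\subsection{Verticial clusterings}
As in \cite{Bradley}, the {\em vertices} of the dendrogram $D(X)$ are the disks in $X$ with at least two points, and its {\em ends} are the singletons. Let $V$ be the set of vertices. For a vertex or end $v$ we write $n_v$ for its cardinality, $\mu(v)$ for its diameter, and
$$
\epsilon(v)=\min_{a\in v}\sum_{x\in v}\abs{x-a}
$$
for its energy. The {\em children} of a vertex $v$ are its maximal proper subdisks. They form a set ${\rm ch}(v)$ of at most $q$ elements, and each has diameter at most $t\mu(v)$. The {\em weight} and the {\em gain} of $v$ are
$$
w(v)=\#{\rm ch}(v)-1,\qquad g(v)=\epsilon(v)-\sum_{u\in{\rm ch}(v)}\epsilon(u).
$$
Both are extended additively to subsets $F\subseteq V$. The {\em density} of $F\ne\emptyset$ is $g(F)/w(F)$.

A subset $P\subseteq F$ is {\em initial in $F$}, if every parent of an element of $P$ which lies in $F$ also lies in $P$. A {\em tree} is a non-empty connected set of vertices, and its highest vertex is its {\em top}. For $x\in P$, let $P_x$ consist of $x$ and its descendants in $P$.

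A {\em verticial clustering} is a partition of $X$ into disks. We identify it with the set $S$ of vertices which have been split, and simply call it a {\em clustering}. Thus the clusterings are the initial subsets of $V$. The clustering $S$ has $1+w(S)$ clusters, and with optimal centers its energy is
$$
E_p(S)=g(V\setminus S).
$$
We call $S$ {\em admissible} for $k$, if $w(S)\le k-1$, and {\em optimal} for $k$, if it has the largest gain among the admissible clusterings.

\subsection{The gain of a vertex}
For a child $u$ of $v$, put $s(u)=n_u\mu(v)-\epsilon(u)$. Choose a child $v^*$ with largest value of $s$. It is called {\em heavy}, and the other children are {\em light}.

\begin{lem}\label{gain}
For every vertex $v$,
$$
\epsilon(v)=n_v\mu(v)-s(v^*),\qquad g(v)=\sum_{u\ {\rm light}}s(u)\ge w(v)\mu(v).
$$
Every tree $P$ with top $v$ satisfies $g(P)\le\epsilon(v)<n_v\mu(v)$.
\end{lem}

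\begin{proof}
The best center inside the child $u$ gives $v$ the energy
$(n_v-n_u)\mu(v)+\epsilon(u)=n_v\mu(v)-s(u)$.
Further, $\sum_u\epsilon(u)=n_v\mu(v)-\sum_us(u)$. This proves both equalities. From $\epsilon(u)\le(n_u-1)\mu(v)$ we get $s(u)\ge\mu(v)$. So all gains are positive, and $g(P)\le g(V_v)=\epsilon(v)$.
\end{proof}

\section{Splitting and merging}\label{sec-main}

In order to pass from a clustering $S$ to a clustering $T$, one first merges clusters until $S\cap T$ is reached, and then splits. The first stage lowers the number of clusters by $w(S\setminus T)$. We call this the number of {\em merges}.

\begin{dfn}
An admissible clustering $S$ is an {\em $m$-local minimum}, if no admissible $T$ with $w(S\setminus T)\le m$ has smaller energy.
\end{dfn}

A method which splits until the bound $k$ forbids any further split ends in a $0$-local minimum. Let $m_{\rm loc}(n)$ be the least $m$ such that, for all $X$ and $k$, every $m$-local minimum is optimal. Let $m_{\rm next}(n)$ be the least $m$ such that, for all $X$ and $k$, every optimal clustering for $k$ can be turned into one for $k+1$ with at most $m$ merges.

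\begin{thm}\label{main}
For every $K$, both $m_{\rm loc}(n)$ and $m_{\rm next}(n)$ are of order $\log^2n$. If $t\le\frac12$, then both are equal to $H^2+O(H^{3/2})$. In particular, for $K=\Q_p$ and $n\to\infty$,
$$
m_{\rm loc}(n)\sim m_{\rm next}(n)\sim\Bigl(\frac{p^2(p-1)}{p^2-p+1}\,\log_pn\Bigr)^2 .
$$
\end{thm}

The proof occupies the next two sections.

\section{How many merges suffice}\label{sec-upper}

\subsection{Stable trees}
Give each additional cluster a price $\lambda>0$, and put
$$
r(F)=r_\lambda(F)=g(F)-\lambda w(F).
$$
A tree $P$ is {\em stable} for $\lambda$, if $r(P_x)\ge0$ for all $x\in P$.

\begin{lem}\label{branch}
Let $P$ be a stable tree whose top $u$ is a child of $v$. Then
$$
s(u)+g(P)\ge\lambda w(P)/\sigma .
$$
\end{lem}

\begin{proof}
Put $\Phi(P)=n_u\mu(u)-\epsilon(u)+g(P)=s(u^*)+g(P)$. As $\epsilon(u)\ge g(P)$ and $\mu(v)\ge\mu(u)/t$, we have
\begin{equation}\label{up}
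s(u)+g(P)=n_u\mu(v)-\bigl(\epsilon(u)-g(P)\bigr)\ge\Phi(P)/t .
\end{equation}
Since $\Phi(P)\ge g(P)\ge\lambda w(P)$, this settles the case $t>\frac12$.

Let $t\le\frac12$. Then also
\begin{equation}\label{up2}
s(u)\ge2n_u\mu(u)-\epsilon(u)\ge n_u\mu(u)\ge\Phi(P).
\end{equation}
By (\ref{up}), it suffices to prove
$$
\Phi(P)\ge\lambda w(P)+\lambda\max\Bigl\{1,\frac{w(P)}{q-1}\Bigr\}.
$$
We use induction on $\#P$. Let $x_1,\dots,x_b$ be the children of $u$ in $P$. The trees $P_{x_i}$ are stable. With $W=\sum_iw(P_{x_i})$ we have $w(P)\le W+q-1$.

If $W=0$, then $s(u^*)\ge g(u)/w(u)\ge\lambda$ and $w(P)\le q-1$. If $0<W<q-1$, then (\ref{up2}) and induction give $s(u^*)\ge s(x_1)\ge\Phi(P_{x_1})\ge2\lambda$, while $w(P)\le2(q-1)$. In both cases the claim follows from $\Phi(P)\ge s(u^*)+\lambda w(P)$.

If $W\ge q-1$, then $q-1\le w(P)\le2W$. Lemma \ref{gain}, (\ref{up}) and induction give
\[
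\Phi(P)\ge\sum_i\bigl(s(x_i)+g(P_{x_i})\bigr)\ge2\sum_i\Phi(P_{x_i})
\ge\frac{2\lambda qW}{q-1}\ge\frac{\lambda q\,w(P)}{q-1}.\qedhere
\]
\end{proof}

\begin{lem}\label{size}
Let $c=2/(1-t)^2$. Every stable tree $P$ satisfies $w(P)\le H+c\,r(P)/\lambda$.
\end{lem}

\begin{proof}
Start at the top of $P$ and pass to the heavy child for as long as it lies in $P$. Let $\gamma$ be the resulting path. The set $P\setminus\gamma$ is a union of trees $P_u$, where $u$ is a light child of a vertex of $\gamma$. By Lemmas \ref{gain} and \ref{branch},
$$
g(P)\ge\sum_u\bigl(s(u)+g(P_u)\bigr)\ge\lambda w(P\setminus\gamma)/\sigma .
$$
Substituting $g(P)=\lambda w(P)+r(P)$, we obtain
\begin{equation}\label{path}
(1-\sigma)\,w(P)\le w(\gamma)+\sigma\,r(P)/\lambda .
\end{equation}

For $v\in\gamma$ we have $\lambda\le g(P_v)<n\mu(v)$. Diameters shrink at least by the factor $t$ at each step of $\gamma$. Hence at most $L+2$ vertices of $\gamma$ have $\mu(v)<\lambda/t$. The others form an initial segment $I$, and $r(I)\ge\lambda(1/t-1)w(I)$ by Lemma \ref{gain}. As $P\setminus I$ is a disjoint union of trees $P_x$, stability gives $r(P)\ge r(I)$. Therefore
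$$
w(\gamma)\le(q-1)(L+2)+\frac{t}{1-t}\cdot\frac{r(P)}{\lambda}.
$$
Insert this into (\ref{path}) and use $\sigma\le t$.
\end{proof}

We need two consequences. The first is the usual decomposition by densities, now with a bound on the size of the pieces.

\begin{lem}\label{blocks}
Every $F\subseteq V$ is a disjoint union of trees $F_1,F_2,\dots$, called {\em blocks}, of weight at most $H$ and with densities $\lambda_1\ge\lambda_2\ge\cdots$. For each $i$, the set $F_1\cup\dots\cup F_{i-1}$ is initial in $F$ and maximises $r_{\lambda_i}$ among the initial subsets of $F$.
\end{lem}

\begin{proof}
Let $F_i$ be a densest tree among those which are initial in $F'=F\setminus(F_1\cup\dots\cup F_{i-1})$. Then every non-empty initial subset of $F'$ has density at most $\lambda_i$, because this holds for its components. Applied to $F_i\cup F_{i+1}$, this gives $\lambda_{i+1}\le\lambda_i$. Applied to an initial subset $P$ of $F_i$, it gives
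\begin{equation}\label{cut}
r_{\lambda_i}(P)\le0=r_{\lambda_i}(F_i)\le r_{\lambda_i}(F_i\setminus P).
\end{equation}
So $F_i$ is stable for $\lambda_i$, and $w(F_i)\le H$ by Lemma \ref{size}. If $T$ is initial in $F$, then (\ref{cut}) for the block $F_j$ yields $r_{\lambda_i}(F_j\setminus T)\ge0$ for $j<i$, and $r_{\lambda_i}(F_j\cap T)\le0$ for $j\ge i$. This proves maximality.
\end{proof}

\begin{lem}\label{defect}
For a tree $Q$, let $\delta(Q)$ be the maximum of $2r(P)-r(Q)$ over all initial subsets $P$ of $Q$. Then
$$
w(Q)\le H+\sqrt H+4c\sqrt H\,\delta(Q)/\lambda .
$$
\end{lem}

\begin{proof}
Put $a=\max_Pr(P)$ and $b=a-r(Q)$. Then $a,b\ge0$ and $\delta(Q)=a+b$. Let $\eta=1/(4c\sqrt H)$ and $\lambda'=(1-\eta)\lambda\ge\lambda/2$. Choose an initial subset $P$ of $Q$ maximising $r_{\lambda'}$. It is empty or stable for $\lambda'$, and $r_{\lambda'}(P)\le a+\eta\lambda w(P)$. By Lemma \ref{size},
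$$
w(P)\le H+2ca/\lambda+2c\eta\,w(P).
$$
Since $2c\eta\le\frac12$, it follows that $w(P)\le(1+4c\eta)H+4ca/\lambda$. Moreover, $r_{\lambda'}(Q\setminus P)\le0$, and so $\eta\lambda\,w(Q\setminus P)\le r(P)-r(Q)\le b$. Add the two estimates.
\end{proof}

\subsection{Exchanging branches}
A clustering $T$ lies {\em between} $S$ and $S'$, if $S\cap S'\subseteq T\subseteq S\cup S'$ and $T\ne S,S'$. In terms of the cardinality of symmetric differences, such a $T$ is closer to $S$ than $S'$ is.

\begin{lem}\label{exchange}
There is a number $R=H^2+O(H^{3/2})$, depending only on $K$ and $n$, with the following property. Let $S,S'$ be clusterings with $|w(S)-w(S')|\le2H$. If $w(S\setminus S')$ or $w(S'\setminus S)$ exceeds $R$, then one of the following holds.
\begin{enumerate}
\item[(i)] There are $T,T'$ between $S$ and $S'$ with $w(T)=w(S)$, $w(T')=w(S')$ and $g(T)+g(T')=g(S)+g(S')$.
\item[(ii)] There is $T$ between $S$ and $S'$ with $w(T)<\min\{w(S),w(S')\}$ and $g(T)>\min\{g(S),g(S')\}$.
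\end{enumerate}
\end{lem}

\begin{proof}
Assume that both statements fail. Put $A=S\setminus S'$ and $B=S'\setminus S$. By symmetry, let $D:=w(A)\le M:=w(B)\le D+2H$. We have to bound $M$, and may assume $D>0$. No vertex of $A$ is an ancestor or descendant of a vertex of $B$. Hence the components of $F=A\cup B$ are the $a$ components of $A$ and the $b$ components of $B$. For every initial subset $P$ of $F$, the set $(S\cap S')\cup P$ is a clustering.

First we show that $ab\le M$ (for $D=M$ this is the inequality of \cite{Sissokho}). Let $\alpha_i$ be the weight of the first $i$ components of $A$, for $0\le i<a$. Define $\beta_j$ for $B$ and $0\le j<b$ likewise. All these numbers lie in $[0,M)$. If $ab>M$, then $\alpha_i-\beta_j\equiv\alpha_{i'}-\beta_{j'}\pmod M$ for two different pairs. Necessarily $i\ne i'$ and $j\ne j'$, say $i>i'$. Then $\alpha_i-\alpha_{i'}$ equals $\beta_j-\beta_{j'}$ or $M-(\beta_{j'}-\beta_j)$. So there are non-empty unions of components $A_0\subsetneq A$ and $B_0\subsetneq B$ of equal weight. Exchanging them between $S$ and $S'$ gives (i), a contradiction.

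Now decompose $F$ into blocks. Take $i$ such that $P=F_1\cup\dots\cup F_{i-1}$ satisfies $w(P)<D\le w(P)+w(F_i)$, and put $\lambda=\lambda_i$. As (ii) fails, $g(P)\le\min\{g(A),g(B)\}$. The set $P$ maximises $r$ on each component $Q$ of $F$ separately. Hence
$$
\sum_Q\delta(Q)=2r(P)-r(F)\le\lambda\bigl(D+M-2w(P)\bigr)\le4\lambda H .
$$
Put $H_1=H+\sqrt H$ and $Y=16cH^{3/2}$. Lemma \ref{defect} yields $D\le aH_1+Y$ and $D\le bH_1+Y$. If $D\ge\max\{Y,H_1^2\}$, then
$$
D(D-2Y)\le(D-Y)^2\le abH_1^2\le(D+2H)H_1^2\le D(H_1^2+2H).
$$
In every case $D\le H_1^2+2Y+2H$. So $R=H_1^2+2Y+4H$ has the required property.
\end{proof}

The upper bounds of Theorem \ref{main} are contained in the following result.

\begin{thm}\label{upper}
Every $R$-local minimum is optimal. If $k,k'\le\#X$ and $|k-k'|\le H$, then for every $S$ optimal for $k$ there is an $S'$ optimal for $k'$ with $w(S\setminus S')\le R$ and $w(S'\setminus S)\le R$.
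\end{thm}

\begin{proof}
Let $S$ be admissible but not optimal. Among the admissible clusterings of larger gain, choose $S'$ closest to $S$. Suppose $w(S\setminus S')>R$. Let $x$ be the top of a component of $S'\setminus S$, and $y$ the top of a component of $S\setminus S'$. Both $S\cup\{x\}$ and $S'\cup\{y\}$ have larger gain than $S$ and are closer to $S$ than $S'$ is. So neither is admissible, and $w(S),w(S')\in[k-q+1,k-1]$. Either case of Lemma \ref{exchange} now gives an admissible clustering between $S$ and $S'$ of gain larger than $g(S)$. This contradicts the choice of $S'$.

For the second assertion, choose $S'$ optimal for $k'$ and closest to $S$. Optimality implies $k-q+1\le w(S)\le k-1$, and likewise for $S'$. So $|w(S)-w(S')|\le2H$. In case (i) of Lemma \ref{exchange}, we would have $g(T)\le g(S)$, so that $T'$ would be optimal for $k'$ and closer to $S$. In case (ii), $T$ would be admissible for both $k$ and $k'$ and better than one of $S,S'$. Both are impossible.
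\end{proof}

\subsection{The exact clustering algorithm}

\begin{alg}\rm\label{algo}
{\em Input.} The dendrogram $D(X)$ and a bound $k<\#X$.

\smallskip\noindent
{\em Step 1.} Compute all gains by Lemma \ref{gain}, proceeding upwards.

\smallskip\noindent
{\em Step 2.} Compute the blocks of $V$. Let $S$ be the longest union $F_1\cup\dots\cup F_{i-1}$ which is admissible for $k$.

\smallskip\noindent
{\em Step 3.} Run the usual dynamic program, which combines the branches at each vertex one at a time and records, for each weight, the largest gain of an initial subset. Discard every entry whose weight differs by more than $R$ from the weight of $S$ on the same vertex set.

\smallskip\noindent
{\em Output.} The best admissible clustering recorded at the root.
\end{alg}

\begin{thm}
Algorithm \ref{algo} finds an optimal clustering with $O(n\log^2n)$ arithmetic operations and comparisons.
\end{thm}

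\begin{proof}
Since $S$ maximises $r_{\lambda_i}$, it is optimal for the bound $w(S)+1$, which is within $H$ of $k$. By Theorem \ref{upper}, there is an optimal clustering for $k$ none of whose entries is discarded.

If tables have at most $\ell$ entries, then combining parts with $n_1$ and $n_2$ data costs $O(\min\{n_1,\ell\}\min\{n_2,\ell\})$. These costs add up to $O(n\ell)$. Indeed, there are at most $n/\ell$ combinations with $n_1,n_2\ge\ell$. In those with $n_1<\ell\le n_2$, each datum is on the small side at most once. In those with $n_1,n_2<\ell$, each datum meets fewer than $2\ell$ others altogether. So Step 3 costs $O(nR)$.

A densest tree with a given top is stable for its own density, and hence has weight at most $H$. The same program, truncated at weight $H$, therefore finds such a tree for every vertex in $O(nH)$ operations. The blocks are obtained from these by keeping the available tops in a priority queue.
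\end{proof}

\section{How many merges are necessary}\label{sec-lower}

\subsection{Some constructions}\label{constr}
A {\em heap} of multiplicity $M$ at $z\in K$ is a set of $M$ distinct points very close to $z$. Vertices contained in a heap are called {\em inner}. As the heaps shrink, the gains of inner vertices tend to $0$, and all other quantities tend to the values obtained by counting $z$ with multiplicity $M$. We compute with these limits. The heaps are always taken so small that the finitely many estimates below remain valid, and that the inner vertices of the whole dataset have total gain less than $1$.

\begin{exa}\rm
In $\Q_2$, take heaps of multiplicities $8,1,6$ at $0,1,2$, and heaps of multiplicity $2$ at $\frac12$ and $\frac32$. Below the root, one branch has a vertex of gain $1$ followed by a vertex of gain $3$. The other branch has a vertex of gain $2$. The optimum for $k=3$ splits the second branch, and the optimum for $k=4$ merges it again.
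\end{exa}

The {\em far union} of datasets $X_1,\dots,X_\nu\subseteq\mathcal{O}_K$ is $\bigcup_i(X_i+\pi^{-i\ell})$ for large $\ell$. It has $\nu-1$ new vertices of weight $1$. A clustering which omits one of them has energy at least $t^{-\ell}$, which we make so large that these clusterings can be disregarded. For $k=\nu+b$, the remaining admissible clusterings are given by clusterings of the $X_i$ of total weight at most $b$. We call $b$ the {\em budget}, and omit the new vertices from all weights and gains.

List the numbers $\rho\pi^i$ with $\rho\in\mathcal{R}\setminus\{0\}$ and $i\ge0$ as $z_1,z_2,\dots$, in order of increasing $i$. Then $t^{j/(q-1)}\le\abs{z_j}\le1$. A {\em chain of length $J$} consists of non-empty finite sets $Z_j\subseteq z_j(1+\pi\mathcal{O}_K)$ for $1\le j\le J$, together with a heap of multiplicity $1+\sum_j\#Z_j$ at $0$. The vertices properly containing this heap form a path of weight $J$, the {\em spine}. Each $Z_j$ is a child of the spine vertex of diameter $\abs{z_j}$.

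At a spine vertex $v$, the child $u$ containing the heap at $0$ is heavy, since $s(u)>\mu(v)\sum_j\#Z_j$. Hence $g(v)$ is the sum of the numbers $s(Z_j)$ over the $Z_j$ attached to $v$. We use three kinds of sets $Z_j$.
\begin{itemize}
\item The point $z_j$. Here $s(Z_j)\le1$.
\item A heap of multiplicity $M$ at $z_j$. Here $s(Z_j)=M\abs{z_j}$.
\item A {\em star}, consisting of $q$ heaps of multiplicity $M$ at $z_j(1+\rho\pi)$, $\rho\in\mathcal{R}$. Put $y=Mt\abs{z_j}$. The top of the star has weight $q-1$ and gain $(q-1)y$, and $s(Z_j)=\theta y$, where $\theta=q/t-q+1>1$.
\end{itemize}

\subsection{Indivisible chains}
Put $\sigma_0=t(1-1/q)$, so that $\sigma_0=\sigma$ for $t\le\frac12$.

\begin{lem}\label{rigid}
Let $h$ be a large integer, $\lambda=h^4$ and $h'\in\{h,h+1\}$. Let $I$ be one of the intervals $(-2,0)$ and $(0,2)$. There is a chain with $O(h^5t^{-(1-\sigma_0)h/(q-1)})$ points and a clustering $Q$ of it such that $w(Q)=h'$ and $r(Q)\in I$, whereas $r(P)\le-h^2/2$ for all clusterings $P\ne\emptyset,Q$.
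\end{lem}

\begin{proof}
Put $N=\lfloor(h'-3)t/q\rfloor$ and $J=h'-(q-1)N$. Then
$$
J=(1-\sigma_0)h+O(1),\qquad 3\le J-\theta N=h'-qN/t<3+q/t .
$$
Take a chain of length $J$ with first $J-N-1$ points, then $N$ stars with $\lambda+h^2<y\le\lambda+h^2+1$, and finally a heap. Let $Q$ consist of the spine and the tops of the stars. Then $w(Q)=h'$, and the top of each star has $r\ge h^2$.

Let $d_j$ be $s(Z_j)-\lambda$, increased in the case of a star by the value of $r$ at its top. Then $r(Q)=d_1+\dots+d_J$. For points, $-\lambda\le d_j\le1-\lambda$. For stars, $d_j=(\theta-1)\lambda+O(h^2)>0$. Hence
$$
d_1+\dots+d_{J-1}=-\lambda(J-\theta N-1)+O(h^3).
$$
This number is at most $-\lambda$, and its absolute value is $O(\lambda)$. Raising the multiplicity of $Z_J$ increases $d_J$ in steps of size $\abs{z_J}\le1$. So some multiplicity of size $O(\lambda/\abs{z_J})$ achieves $r(Q)\in I$. Every $Z_j$ then has $O(\lambda/\abs{z_J})$ points, which gives the stated size.

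The partial sums $d_1+\dots+d_j$ for $1\le j<J$ first decrease and then increase, so they are all at most $1-\lambda$. Let $P\ne\emptyset,Q$ be a clustering. If $P$ misses part of the spine, then $r(P)$ is at most one of these partial sums, because deleting inner vertices and adding the available tops of stars increases $r$. If $P$ contains the spine, then it misses the top of a star or contains an inner vertex. In this case $r(P)\le r(Q)-h^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Only the lower bounds remain. Take the far union of $h+1$ chains from Lemma \ref{rigid} with $w(Q)=h$ and $r(Q)<0$, and of $h$ chains with $w(Q)=h+1$ and $r(Q)>0$. It has at most $n$ points for some
$$
h=\frac{(q-1)L}{1-\sigma_0}-O(\log L).
$$
Call a clustering {\em exact} for the budget $b$, if it has weight $b$ and meets each chain in $\emptyset$ or $Q$. Since $g=\lambda w+r$, an exact clustering has gain at least $\lambda b-(4h+2)$. Every other admissible clustering has gain at most $\lambda b-h^2/2+4h+2$. So for large $h$, each exact clustering is better than all inexact ones.

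An exact clustering using $x$ chains of the first kind and $y$ of the second satisfies $xh+y(h+1)=b$. Reduction modulo $h$ gives all solutions in the following cases:
$$
\begin{array}{c|c|c|c}
b&h^2-1&h^2&h(h+1)\\\hline
(x,y)&(0,h-1)&(h,0)&(h+1,0),\ (0,h)
\end{array}
$$
By the first two columns, passing from any optimum for $b=h^2-1$ to any optimum for $b=h^2$ takes $h^2-1$ merges. For $b=h(h+1)$, the signs of $r(Q)$ show that the clustering $(0,h)$ is better than $(h+1,0)$, and it is the only better one. Reaching it takes $h(h+1)$ merges. Thus
$$
m_{\rm next}(n)\ge h^2-1,\qquad m_{\rm loc}(n)\ge h^2+h .
$$
These bounds are of order $\log^2n$, and for $t\le\frac12$ they equal $H^2-O(H\log H)$.
\end{proof}

\begin{rem}\rm
The clusters of \cite{Bradley} also include unions of some of the children of a vertex. In a binary dendrogram these are disks. So for $q=2$, and in particular for $\Q_2$, our results concern the unrestricted task of \cite{Bradley}. For any $K$, the constructions can be carried out with binary heaps, with $\{0,1\}$ in place of $\mathcal{R}$, and with $2$ in place of $q$. Hence the lower bound of order $\log^2n$ holds for the unrestricted task over every $K$.
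\end{rem}

\section{Dependence on the number of merges}\label{sec-few}

Let an {\em $(h,G)$-comb}, for $G\ge1$, be a chain of length $h$ in which $Z_1,\dots,Z_{h-1}$ are points and $Z_h$ is a heap with $G<s(Z_h)\le G+1$. It has $O(h+Gt^{-h/(q-1)})$ points. A clustering {\em resolves} the comb, if it contains the whole spine, which has weight $h$. A resolved comb has negligible energy. An unresolved comb has energy between $G$ and $G+h+1$.

\subsection{The quality of local minima}
Let $\Gamma_m(n)$ be the supremum, over all $X$ and $k<\#X$, of the energy of an $m$-local minimum divided by the optimal energy.

\begin{thm}
\begin{enumerate}
\item[(a)] For fixed $0<\alpha<1$ and $m=\lfloor\alpha(q-1)L\rfloor$, we have $\Gamma_m(n)=n^{1-\alpha+o(1)}$.
\item[(b)] For $m\ge4H$, we have $\Gamma_m(n)\le1+4H/m$. There is a constant $c_1>0$ such that $\Gamma_m(n)\ge1+c_1H/m$ for large $n$ and $4H\le m\le c_1H^2$.
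\end{enumerate}
\end{thm}

\begin{proof}[Proof of the upper bounds]
Let $S$ be an $m$-local minimum which is not optimal, let $S'$ be optimal, and put $A=S\setminus S'$, $B=S'\setminus S$. Then $w(A)>m$ and $g(B)>g(A)$. As $S$ admits no further split, $w(B)\le w(A)+q-1$. From $E_p(S')\ge g(A)$ we get
$$
\frac{E_p(S)}{E_p(S')}=1+\frac{g(B)-g(A)}{E_p(S')}\le\frac{g(B)}{g(A)} .
$$
If $A_0\subseteq A$ is the complement of an initial subset of $A$, and $B_0$ is initial in $B$, then $(S\setminus A_0)\cup B_0$ is a clustering. Hence
\begin{equation}\label{local}
w(B_0)\le w(A_0)\le m\quad\Rightarrow\quad g(B_0)\le g(A_0).
\end{equation}

(a) Let $A_1$ be the shortest final run of blocks of $A$ with weight at least $m$. As $m\le H$, we have $g(A_1)\le\Lambda:=2Hg(A)/w(A)$. Removing vertices of $A_1$ from the top, we obtain a set $A_0$ as above with $m-q<w(A_0)\le m$.

Call $v\in B$ {\em shallow}, if the path from the top of its component to $v$ has weight at most $m-q$. By (\ref{local}), a shallow vertex has $\mu(v)\le g(v)\le\Lambda$. For large $n$, the tops of all components are shallow. So the vertices which are not shallow have diameter $O(\Lambda t^{m/(q-1)})=O(\Lambda n^{-\alpha})$. The highest of them are disjoint disks. By Lemma \ref{gain},
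$$
g(B)\le w(B)\Lambda+O(\Lambda n^{1-\alpha})=O(Hn^{1-\alpha})\,g(A).
$$

(b) Let $A_0$ be the longest final run of blocks of $A$ with weight at most $m$. Let $B_0$ be the longest initial run of blocks of $B$ with weight at most $w(A_0)$. By (\ref{local}), $g(B_0)\le g(A_0)$, and in particular $B_0\ne B$. So $w(B_0)>w(A_0)-H>m-2H\ge m/2$. The density of $B$ is at most that of $B_0$, and the density of $A$ is at least that of $A_0$. Therefore
\[
\frac{g(B)}{g(A)}\le\frac{w(B)}{w(A)}\cdot\frac{w(A_0)}{w(B_0)}
\le\Bigl(1+\frac Hm\Bigr)\Bigl(1+\frac{2H}m\Bigr)\le1+\frac{4H}m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds]
(a) Put $h=m+1$. Take the far union of an $(h,h+2)$-comb and an $(h,G)$-comb, with budget $h$. With at most $n$ points, $G$ can be of order $n^{1-\alpha}$. The clustering resolving the first comb has energy between $G$ and $G+h+2$. Any other admissible clustering within $m$ merges resolves neither comb, and has energy at least $G+h+2$. So we have an $m$-local minimum. Resolving the second comb instead leaves an energy of at most $2h+4$.

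(b) Put $h_0=\lfloor(q-1)L/2\rfloor$, and let $h_0\le m\le h_0^2/4$. Define
$$
a=\lceil2m/h_0\rceil,\quad d=\lfloor h_0/(a+1)\rfloor,\quad h=(a+1)d .
$$
For large $n$ we have $d\ge1$, $h_0/2<h\le h_0$ and $ah>m$. Put $G=h^5$ and $G_1=G+(a+1)(h+1)+1$. Take the far union of $a$ combs of type $(h,G_1)$ and $a+1$ combs of type $(ad,G)$. It has $O(h^6\sqrt n)\le n$ points. Let the budget be $ah=(a+1)ad$, and let $S$ resolve the combs of the first type. Then $(a+1)G\le E_p(S)\le aG+G_1$.

Let $T\ne S$ be admissible and within $m$ merges. It leaves $j\ge1$ combs of the first type unresolved, and resolves $y$ of the second type, where
$$
y\,ad\le w(T\setminus S)\le w(S\setminus T)\le\min\{m,jh\}.
$$
Hence $y\le a$ and $y\le j+j/a$, which together imply $y\le j$. So $E_p(T)\ge jG_1+(a+1-j)G\ge E_p(S)$, and $S$ is an $m$-local minimum. Resolving all combs of the second type gives the energy $aG(1+O(h^{-3}))$. As $a\le h$, the quotient of the two energies is at least $1+\frac1{2a}\ge1+\frac{h_0}{6m}$.
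\end{proof}

\subsection{Rankings}
In \cite[Section 5]{Bradley}, the splitting process is described by a ranking of the vertices. Let a {\em ranking} be any linear order on $V$ in which parents precede their children. For each $k$, it yields the clustering given by its longest admissible initial segment. These clusterings are nested, so no merges occur.

\begin{thm}
Every $X$ has a ranking whose energy is at most $4$ times the optimum for all $k$. For no field $K$ can $4$ be replaced by a smaller constant independent of $n$.
\end{thm}

\begin{proof}
For $j\in\mathbb{Z}$, let $S_j$ be a clustering of least weight with $E_p(S_j)\le2^j$. The clusterings $T_j=\bigcap_{i\le j}S_i$ are nested, and $E_p(T_j)\le\sum_{i\le j}E_p(S_i)\le2^{j+1}$. Choose a ranking having all $T_j$ as initial segments. If the optimal energy for $k$ lies in $(2^{j-1},2^j]$, then $T_j$ is admissible, and the factor $4$ follows. If it is $0$, then $V$ is admissible.

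For the converse, take the far union of the $(2^i,iG)$-combs for $1\le i\le N$, where $G$ is large compared with $2^N$. Put $W=\sum_i2^i$. For the budget $W-2^i$, the optimal energy is at most $iG+2^N+2$. Given a ranking, let $U_i$ be the set of indices of the combs it leaves unresolved for this budget. Then $U_1\subseteq U_2\subseteq\cdots$. Also $\sum_{j\in U_i}2^j\ge2^i$, which forces $\max U_i\ge i$. A guarantee below $4$ would give a constant $\rho<4$, independent of $N$, with
$$
\sum_{j\in U_i}j\le\rho i\qquad(1\le i\le N).
$$
Let $b_1<\dots<b_\nu=N$ be the values taken by $\max U_i$, and put $B_l=b_1+\dots+b_l$. The choice $i=1$ gives $b_1\le4$, and $i=b_l+1$ gives $B_{l+1}\le\rho(b_l+1)$ for $l<\nu$. In particular, $\nu\to\infty$ as $N\to\infty$.

Fix $\rho'$ with $\rho<\rho'<4$. Since $b_l\ge l$, we have $B_{l+1}\le\rho'(B_l-B_{l-1})$ for $l_0\le l<\nu$, where $l_0$ is independent of $N$. In this range the quotients $x_l=B_l/B_{l-1}>1$ satisfy
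$$
x_{l+1}\le\rho'(1-1/x_l)\le\min\{4,\rho'x_l/4\}.
$$
For large $\nu$, this pushes $x_l$ below $1$, a contradiction.
\end{proof}

\section{Conclusion}

Splitting along a ranking can guarantee the factor $4$ for the $p$-adic energy, and no better. With merges, local minima become good at order $\log n$ and global at order $\log^2n$. Both scales come from the number $H$, which bounds the weight of a group of splits that is profitable only as a whole. The same bound gives an exact algorithm of nearly linear complexity. Two questions are left open here: the leading constant in Theorem \ref{main} for $\abs{\pi}>\frac12$, and the upper bounds for non-verticial clusterings when $q>2$.

\end{document}
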